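# On the sharp best-iterate complexity of an inertial forward–backward algorithm with linesearch for convex minimization problems without Lipschitz gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case order of the best objective error of the two-step inertial forward–backward algorithm of Sarnmeta, Inthakon, Chumpungam and Suantai. The gradient has an arbitrary concave modulus of continuity $\omega$, and no lower bound on the step sizes is assumed. Suppose that each linesearch starts from the preceding step size, the relaxation parameters are nonincreasing, and the inertial parameters are bounded, with a control sequence satisfying $t_{n+1}^2-t_{n+1}\le t_n^2$. Then the order after $N$ iterations is $\omega(1/A_N)$, where $A_N=t_1^2+t_2+\dots+t_{N+1}$. If the trial step is instead reset at every iteration and the inertial parameters are summable, the order is $\omega(1/N)$.

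The main result is the lower bound. For a given horizon and given relaxation parameters, we construct one problem on which the linesearch rejects every long step, for all inertial parameters in $[0,1]$ simultaneously. For $\nu$-Hölder gradients with $\nu<1$, the best exponent obtainable with such parameters is therefore $2\nu$, which is smaller than the optimal exponent $(1+3\nu)/2$.

**Keywords:** Convex minimization problems; Forward–backward algorithm; Linesearch; Inertial technique; Lower complexity bound; Modulus of continuity

## 1 Introduction

Let $H$ be a real Hilbert space and let $f,g:H\to\mathbb R\cup\{+\infty\}$. We consider the *convex minimization problem*

$$\min_{x\in H}F(x),\qquad F=f+g. \tag{1}$$

The *forward–backward algorithm* [1] approaches a solution by repeated use of the mapping

$$J(y,\gamma)=\operatorname{prox}_{\gamma g}\big(y-\gamma\nabla f(y)\big).$$

Its classical step sizes depend on a Lipschitz constant of $\nabla f$. Bello Cruz and Nghia [2] proved weak convergence under the following weaker conditions.

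A1. The functions $f,g$ are proper, lower semicontinuous and convex, and $\operatorname{dom}g\subseteq\operatorname{dom}f$.

A2. The function $f$ is differentiable on an open neighborhood of $\operatorname{dom}g$. Its gradient is bounded and uniformly continuous on each bounded subset of $\operatorname{dom}g$.

They selected the step size by backtracking.

**Linesearch 1** Given $y\in\operatorname{dom}g$, $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12)$, return the first $\gamma$ in the list $\sigma,\sigma\theta,\sigma\theta^2,\dots$ such that

$$\gamma\big\|\nabla f(J(y,\gamma))-\nabla f(y)\big\|\le\delta\big\|J(y,\gamma)-y\big\|. \tag{2}$$

In 2021, Sarnmeta et al. [3] combined two such searches with an inertial step. We always start their method with $x_0=x_1$, as in their complexity theorem.

**Algorithm 1** Let $\operatorname{dom}g$ be closed, $x_0=x_1\in\operatorname{dom}g$, $\alpha_n\in[0,1]$ and $\beta_n\ge0$. For $n\ge1$,

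$$\begin{cases}\hat x_n=x_n+\beta_n(x_n-x_{n-1}),\qquad y_n=P_{\operatorname{dom}g}\hat x_n,\\ z_n=J(y_n,\gamma_n),\qquad w_n=J(z_n,\rho_n),\\ x_{n+1}=(1-\alpha_n)z_n+\alpha_nw_n,\end{cases}$$

where $\gamma_n=$ **Linesearch** 1$(y_n,\sigma_n,\theta,\delta)$ and $\rho_n=$ **Linesearch** 1$(z_n,\gamma_n,\theta,\delta)$.

Two choices of $\sigma_n$ occur in [3]. We call $\sigma_n=\sigma$ the *reset rule*, and we call $\sigma_1=\sigma$, $\sigma_n=\rho_{n-1}$ the *memory rule*. For the reset rule, [3, Theorem 7] gives weak convergence to a solution, if one exists, under A1, A2 and

B1. $\sum_n\beta_n<+\infty$.

For the memory rule, [3, Theorem 9] gives $F(x_{n+1})-\min F=\mathcal O(1/t_{n+1}^2)$. Here

$$t_n=1+\sum_{k=n}^{\infty}\prod_{i=n}^k\beta_i$$

is the control sequence of Attouch and Cabot [4], which is required to satisfy

C1. $t_n<+\infty$ and $t_{n+1}^2-t_{n+1}\le t_n^2$ for all $n$.

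That theorem also assumes that $\{\alpha_n\}\subset[\frac12,1]$ is nonincreasing and that $\inf_n\rho_n>0$. The last assumption holds for Lipschitz gradients, but it does not follow from A2. The theorem further retains B1, under which $\{t_n\}$ is bounded and the estimate does not tend to zero. It is thus natural to ask how much acceleration Algorithm 1 can provide on the non-Lipschitz problems for which it was designed.

Several upper bounds are relevant. For Lipschitz gradients, Beck and Teboulle [5] obtained the rate $\mathcal O(N^{-2})$, and refinements for other inertial parameters appear in [4, 6]. In particular, [4] contains rates in terms of $t_1+\dots+t_N$ under a strict form of C1. For $\nu$-Hölder gradients, the rate $\mathcal O(N^{-\nu})$ was proved for methods without inertia by Bredies [7] and by Oikonomidis et al. [8]. Nesterov [9] added a prescribed accuracy to the backtracking test and obtained the order $N^{-(1+3\nu)/2}$. This order is optimal for first-order methods in high dimension, see [10].

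On the negative side, Asl and Overton [11], following an example of Wolfe [12], showed that the gradient method with an Armijo–Wolfe linesearch can stall in a nonsmooth sloping valley. Recently, Bojović et al. [13] showed that AdaGrad does not adapt to Hölder smoothness on composite problems. Neither result treats inertia. For Algorithm 1 with Hölder gradients and general inertial parameters, we know of no lower bound beyond the general one in [10].

In this work we prove the following results on the smallest objective error among the iterates, when $\nabla f$ has modulus of continuity $\omega$.

- For the memory rule, with C1, bounded $\{\beta_n\}$ and nonincreasing $\{\alpha_n\}$, the worst-case order is $\omega(1/A_N)$, where $A_N=t_1^2+t_2+\dots+t_{N+1}$. For the reset rule with B1, it is $\omega(1/N)$ (Corollary 8).
- Given $N$ and $\{\alpha_n\}$, one problem forces an error of order at least $\omega(N^{-2})$ for both rules and all $\beta_n\in[0,1]$, even if these are chosen with full knowledge of the problem. If $\alpha_n\in\{0\}\cup[\frac1{12},1]$, six variables suffice and the problem is also independent of $\{\alpha_n\}$ (Theorem 7).
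- For non-Lipschitz $\omega$ and prescribed parameters with $\{\beta_n\}$ bounded and all $t_n$ finite, a single problem on $\ell^2$ has error at least $\omega(1/A_N)$ infinitely often, up to any prescribed factor tending to zero (Theorem 10).

We also show that, under the memory rule with non-Lipschitz $\omega$, one positive inertial parameter already excludes a corresponding bound for the last iterate (Proposition 11).

Section 2 collects notation and three lemmas. The upper bounds, the construction and the lower bounds are in Sect. 3. Section 4 treats Hölder gradients and particular inertial parameters, and Sect. 5 concludes.

## 2 Preliminaries

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The quotient $\omega(r)/r$ is then nonincreasing, so

$$\omega(r)\ge\omega(\ell)\min\{1,r/\ell\}\quad\text{for all }r\ge0,\ \ell>0. \tag{3}$$

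We call $\omega$ *non-Lipschitz* if $\omega(r)/r\to\infty$ as $r\downarrow0$.

Let $\mathcal P(\omega)$ be the class of problems (1), each with a starting point $x_1\in\operatorname{dom}g$, such that A1 and A2 hold, $\operatorname{dom}g$ is closed, the solution set $S_*$ is nonempty, and

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\quad\text{for all }x,y\in\operatorname{dom}g.$$

We write

$$\Delta(x)=F(x)-\min F,\qquad \varepsilon_N=\min_{1\le n\le N+1}\Delta(x_n),\qquad \zeta_n=2(\gamma_n+\alpha_n\rho_n).$$

When the $t_n$ are finite, we have $\beta_nt_{n+1}=t_n-1$, and we put

$$A_N=t_1^2+\sum_{n=2}^{N+1}t_n,\qquad D^2=\operatorname{dist}(x_1,S_*)^2+t_1^2\zeta_1\Delta(x_1).$$

The number $D^2$ is the numerator of the bound in [3, Theorem 9]. For arbitrary $\beta_n\ge0$, let

$$b_{i,n}=\sum_{k=i}^n\prod_{j=i+1}^k\beta_j,\qquad T_N=\sum_{i=1}^Nb_{i,N},$$

where an empty product equals $1$. Then $b_{i,n}\le t_{i+1}$ and $T_N\le A_N$. If all $\beta_n\le1$, then $T_N\le N^2$. Our rates are expressed through

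$$E(R,A)=\max\Big\{\frac{R^2}{\sigma A},\ R\,\omega\Big(\frac RA\Big)\Big\}.$$

**Lemma 1** ([2, Lemmas 2.4 and 3.1, Proposition 4.1]) *Assume A1 and A2, and let $y\in\operatorname{dom}g$. Then Linesearch 1 terminates, and $\|J(y,\gamma)-y\|$ is nondecreasing in $\gamma$. If $\gamma$ satisfies (2) and $z=J(y,\gamma)$, then*

$$\|y-x\|^2-\|z-x\|^2\ge2\gamma\big(F(z)-F(x)\big)\quad\text{for all }x\in\operatorname{dom}g. \tag{4}$$

**Lemma 2** *For a problem in $\mathcal P(\omega)$, suppose that Linesearch 1 at $y$ returns $\gamma$ after at least one rejection. If $0\le v\le\|J(y,\gamma)-y\|/\gamma$, then $\delta\theta v\le\omega(\gamma v)$.*

*Proof* Assume $v>0$ and put $r=\|J(y,\gamma/\theta)-y\|$. Lemma 1 gives $r\ge\gamma v$. Since $\gamma/\theta$ was rejected, $\omega(\gamma v)/(\gamma v)\ge\omega(r)/r>\delta\theta/\gamma$. □

**Lemma 3** *Let $\Phi=\max_i\Phi_i$ be a maximum of finitely many affine functions with $\|\nabla\Phi_i\|\le V$. For $\mu>0$, let $h(s)=\min_{s'}\{\Phi(s')+\|s-s'\|^2/(2\mu)\}$. Then $h$ is convex, $\nabla h$ is $1/\mu$-Lipschitz, $\inf\Phi\le h\le\Phi$, and*

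$$\nabla h(s)\in\operatorname{conv}\big\{\nabla\Phi_i:\Phi_i(s)\ge\Phi(s)-2\mu V^2\big\}.$$

*Proof* The first three assertions are standard properties of the Moreau envelope, as is the inclusion $\nabla h(s)\in\partial\Phi(s')$ for $s'=s-\mu\nabla h(s)$, see [14]. Thus $\|s-s'\|\le\mu V$. Every piece that is active at $s'$ satisfies $\Phi_i(s)\ge\Phi(s')-\mu V^2\ge\Phi(s)-2\mu V^2$. □

## 3 Main results

### 3.1 Upper bounds

The first theorem uses the energy of [3–5] and keeps the slack in C1, as is done in [4, 6]. Lemma 2 takes the place of a lower bound on the step sizes. A related comparison of step sizes with objective errors is used in [8].

**Theorem 4** *Apply Algorithm 1 to a problem in $\mathcal P(\omega)$.*

(i) *Under the memory rule, if C1 holds and $\{\alpha_n\}\subset[0,1]$ is nonincreasing, then*

$$\varepsilon_N\le\frac4{\delta\theta}E(D,A_N)\quad\text{for all }N\ge1.$$

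(ii) *Under the reset rule, if B1 holds and $M=\operatorname{dist}(x_1,S_*)\prod_n(1+2\beta_n)$, then*

$$\varepsilon_N\le\frac4{\delta\theta}E(M,N)\quad\text{for all }N\ge1.$$

*Proof* We may assume $x_1\notin S_*$. Let $x^*=P_{S_*}x_1$.

Applying (4) with $y=x=z_n$ gives $F(w_n)\le F(z_n)$, and hence $F(x_{n+1})\le F(z_n)$. For $x\in\operatorname{dom}g$, two applications of (4) and the convexity of the squared norm give

$$\|y_n-x\|^2-\|x_{n+1}-x\|^2\ge2\gamma_nF(z_n)+2\alpha_n\rho_nF(w_n)-\zeta_nF(x).$$

Since $\rho_n\le\gamma_n$, the weight $2\alpha_n\rho_n/\zeta_n$ is at most $\alpha_n$. The first two terms on the right therefore sum to at least $\zeta_n[(1-\alpha_n)F(z_n)+\alpha_nF(w_n)]$. Consequently,

$$\|y_n-x\|^2-\|x_{n+1}-x\|^2\ge\zeta_n\big(F(x_{n+1})-F(x)\big). \tag{5}$$

(i) Put $U_n=x_{n-1}+t_n(x_n-x_{n-1})$ and $d_n=t_n^2-t_{n+1}^2+t_{n+1}\ge0$. Then

$$\hat x_n=x_n+\frac{U_n-x_n}{t_{n+1}},\qquad x_{n+1}=x_n+\frac{U_{n+1}-x_n}{t_{n+1}}. \tag{6}$$

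Take $x=x_n+(x^*-x_n)/t_{n+1}$ in (5). Using $\|y_n-x\|\le\|\hat x_n-x\|$ and the convexity of $F$, we obtain

$$\|U_{n+1}-x^*\|^2+\zeta_nt_{n+1}^2\Delta(x_{n+1})\le\|U_n-x^*\|^2+\zeta_n(t_n^2-d_n)\Delta(x_n).$$

The sequence $\{\zeta_n\}$ is nonincreasing, so summation yields

$$\|U_{N+1}-x^*\|^2+\zeta_Nt_{N+1}^2\Delta(x_{N+1})+\sum_{n=1}^N\zeta_nd_n\Delta(x_n)\le D^2. \tag{7}$$

Since $t_{N+1}^2+\sum_{n=1}^Nd_n=A_N$, it follows that

$$2\gamma_NA_N\varepsilon_N\le D^2. \tag{8}$$

By (6), (7) and (4), all the points $x_n,y_n,z_n,w_n$ lie within distance $D$ of $x^*$.

If $\gamma_N=\sigma$, then (8) proves the claim. Otherwise, consider the first linesearch that returned the value $\gamma_N$. It made at least one rejection and belongs to an iteration $n\le N$. Let $r$ be the distance moved by its accepted step.

If it is the search at $y_n$, then (4) gives $\Delta(z_n)\le Dr/\gamma_N$. If it is the search at $z_n$, then (4) gives $\Delta(w_n)\le Dr/\gamma_N$. In the latter case, the vector

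$$\frac{y_n-z_n}{\gamma_n}-\nabla f(y_n)+\nabla f(z_n)\in\partial F(z_n)$$

has norm at most $2(1+\delta)D/\gamma_n\le3D/\gamma_N$, so $\Delta(z_n)\le4Dr/\gamma_N$.

In both cases $\varepsilon_N\le\Delta(x_{n+1})\le4Dr/\gamma_N$. Lemma 2 with $v=\varepsilon_N/(4D)$, together with (8), gives

$$\frac{\delta\theta\varepsilon_N}{4D}\le\omega\Big(\frac{\gamma_N\varepsilon_N}{4D}\Big)\le\omega\Big(\frac D{A_N}\Big).$$

(ii) Let $M_n=\|x_1-x^*\|\prod_{i\le n}(1+2\beta_i)$. By (5) and induction,

$$\|x_{n+1}-x^*\|\le\|y_n-x^*\|\le\|x_n-x^*\|+2\beta_nM_{n-1}\le M_n.$$

Hence $\|y_n-x^*\|^2\le\|x_n-x^*\|^2+M_n^2-M_{n-1}^2$. Summing (5) with $x=x^*$, we get $\sum_{n\le N}\zeta_n\Delta(x_{n+1})\le M^2$.

Choose $n\le N$ for which $\gamma_n$ is smallest. Then $2\gamma_nN\varepsilon_N\le M^2$, which suffices if $\gamma_n=\sigma$. Otherwise the search at $y_n$ made a rejection. Since $\varepsilon_N\le\Delta(z_n)\le M\|z_n-y_n\|/\gamma_n$, Lemma 2 with $v=\varepsilon_N/M$ completes the proof. □

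### 3.2 A problem on which long steps are rejected

Under the reset rule, a lower bound requires new rejections at every iteration. In a planar valley such as that of [11], a suitable $\alpha_n$ or $\beta_n$ may place the iterate on the valley floor, from which a long step is possible. We keep the slope of that example and replace its cross-section. Our variables $(\xi,s,u)$ have the following roles.

- The objective decreases linearly in $\xi$.
- Each forward–backward step moves $s$ to the next vector of an orthonormal list. Relaxation and inertia cannot stop this motion.
- The variable $u$ stays at zero for a unit step. A longer trial step moves it to a region where the gradient is very different, and the trial is rejected.

Linear slopes [15], smoothed maxima of affine functions [10] and cyclic orbits [16] are known tools for lower bounds, and we use all three.

Fix $B\ge0$, and let $\beta_n\in[0,B]$. Define the constants

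$$K=2(1+B),\qquad a=\frac{1-\theta}{6K}<\frac1{12},\qquad c=\frac{1+\theta}2,\qquad\eta=\frac{1-\theta}4,$$

$$\Lambda=\frac{6K}\delta,\qquad Q=\Lambda+2K,\qquad W=\frac{2Q^2}\eta .$$

Given $\{\alpha_n\}\subset[0,1]$, put $k_1=1$ and

$$k_{n+1}=\begin{cases}k_n+1,&\text{if }\alpha_n<a,\\k_n+2,&\text{if }\alpha_n\ge a.\end{cases}$$

Let $r_k=\frac12$ if $k=k_n$ for some $n$ with $0<\alpha_n<a$, and let $r_k=a$ otherwise.

The construction has three further parameters: a horizon $N$, a length $X>0$, and an index $k_*\ge0$. Put $m=k_N+1\le2N$. Let $c_k=0$ for $k<k_*$ and $c_k=c$ for $k\ge k_*$. On $\mathbb R^{m+1}$, with standard basis $e_0,\dots,e_m$ and the convention $s_{-1}=s_{m+1}=0$, define

$$\psi_k(s)=s_k+(1-r_{k-1})s_{k-1}-\Big(1+\frac{c_k}K\Big)s_{k+1},\qquad0\le k\le m,$$

$$\Phi(s)=K\max\big\{\tfrac14,\psi_0(s),\dots,\psi_m(s)\big\}-\tfrac K4 .$$

Let $h$ be the envelope of $\Phi$ from Lemma 3, with $\mu=a/(40K)$. We may take $V=3K$, and then $2\mu V^2<Ka/2$. Therefore

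$$\psi_k(s)\ge\frac a2+\max\Big\{\frac14,\max_{j\ne k}\psi_j(s)\Big\}\quad\Longrightarrow\quad\nabla h(s)=K\nabla\psi_k. \tag{9}$$

The *model problem* on $\mathbb R\times\mathbb R^{m+1}\times\mathbb R$ has starting point $(0,e_0,0)$ and is given by

$$f(\xi,s,u)=h(s)+\varphi(u),\qquad\varphi(u)=W\int_0^u\min\{1,v_+/\eta\}\,dv,$$

$$g(\xi,s,u)=\Lambda(X-\xi)+(K-1)\|s\|_\infty+2\big(\|s\|_\infty-1-u\big)_++u,$$

with $\operatorname{dom}g=\{\xi\le X,\ s\ge0,\ u\ge0\}$. Both functions are convex and nonnegative. The unique minimizer is $(X,0,0)$, the minimum is $0$, and

$$\Delta(\xi,s,u)\ge\Lambda(X-\xi),\qquad\Delta(0,e_0,0)\le\Lambda X+2K. \tag{10}$$

The constant $C_0=\max\{1/\mu,W/\eta,6K+W\}$ depends only on $\theta,\delta,B$, and

$$\|\nabla f(x)-\nabla f(y)\|\le C_0\min\{1,\|x-y\|\}. \tag{11}$$

Let $p\in\mathbb R^{m+1}$ satisfy $p\ge0$ and $\|p\|_1\le K/2$. We say that $p$ has *type $k$* if

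$$\operatorname{supp}p\subseteq\{k-1,k,k+1\},\qquad p_{k+1}\le1-c,\qquad\nabla h(p)=K\nabla\psi_k.$$

We say that $p$ is *terminal* if $\nabla h(p)\ge0$. A vector of type $m$ is terminal.

**Lemma 5** *Let $y=(\xi,p,0)\in\operatorname{dom}g$, $\tau\ge1$ and $\xi'=\min\{\xi+\Lambda\tau,X\}$.*

(i) *If $p$ has type $k<m$, then*

$$J(y,\tau)=\big(\xi',(1+u')e_{k+1},u'\big),\qquad u'=\tfrac12(p_{k+1}+c_k\tau-1)_+.$$

*In particular, $u'=0$ if $\tau=1$ or $c_k=0$.*

(ii) *If $p$ is terminal, then $J(y,\tau)=(\xi',0,0)$.*

(iii) *In both cases $\|J(y,\tau)-y\|\le Q\tau$. If the last coordinate of $J(y,\tau)$ is zero and $\xi+\Lambda\tau\le X$, then $\tau$ satisfies (2).*

(iv) *In case* (i), *if $c_k=c$ and $\tau\ge1/\theta$, then $u'\ge\eta\tau$ and $\|\nabla f(J(y,\tau))-\nabla f(y)\|\ge W$. Hence $\tau$ violates (2).*

*Proof* The variable $\xi$ separates, and its formula is immediate. For the other variables we verify that the proposed point $z$ satisfies $(y-z)/\tau-\nabla f(y)\in\partial g(z)$. Note that $\varphi'(0)=0$.

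(i) At the proposed point, the subdifferential of $g$ in $(s,u)$ contains

$$\big((K-1+\kappa)e_{k+1}-\pi,\ 1-\kappa-\pi'\big)$$

whenever $\kappa\in[0,2]$, $\pi\ge0$, $\pi_{k+1}=0$, $\pi'\ge0$ and $\pi'u'=0$. The equation in coordinate $k+1$ holds with

$$\kappa=1+c_k+\frac{p_{k+1}-1-u'}\tau.$$

For $i\ne k+1$ we need $p_i/\tau\le K\partial_i\psi_k$. If $i\in\{k-1,k\}$, this follows from $p_i\le K/2$ and $\partial_i\psi_k\ge\frac12$. For the remaining $i$, both sides vanish.

The equation in $u$ is $-u'/\tau=1-\kappa-\pi'$. If $u'>0$, then $\kappa=1+u'/\tau\in[1,\frac32]$, and we take $\pi'=0$. If $u'=0$, then $\kappa\in[0,1]$, and we take $\pi'=1-\kappa$.

(ii) At $(s,u)=(0,0)$ the subdifferential contains $(v-\pi,0)$ whenever $\|v\|_1\le K-1$ and $\pi\ge0$. Take $v=p/\tau$ and $\pi=\nabla h(p)$.

(iii) Since $u'\le\tau/2$, the displacement is at most $\Lambda\tau+K/2+1+\tau\le Q\tau$. Under the additional assumptions, the gradient changes by at most $2V=6K=\delta\Lambda$, while the displacement is at least $\Lambda\tau$.

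(iv) We have $u'\ge(c\tau-1)/2\ge(c-\theta)\tau/2=\eta\tau$. Thus $\varphi'(u')=W>\delta Q$, and (iii) shows that (2) fails. □

Next, define $s^0=s^1=e_0$ and

$$s^{n+1}=(1-\alpha_n)e_{k_n}+\alpha_ne_{k_n+1}\quad(1\le n\le N),\qquad p^n=\big(s^n+\beta_n(s^n-s^{n-1})\big)_+ ,$$

where the positive part is taken coordinatewise.

**Lemma 6** *For every choice of $\beta_n\in[0,B]$, the following hold*:

(i) *$te_k$ has type $k$ for $\frac12\le t\le K/2$, and $te_m$ is terminal for $0\le t\le K/2$*;

(ii) *$p^n$ has type $k_n-1$ for $1\le n\le N+1$.*

*Proof* (i) At $te_k$ we have $\psi_k=t$ and $\psi_{k+1}\le(1-a)t$, while the other $\psi_j$ are nonpositive. Here and below, pieces with index larger than $m$ are omitted. So (9) applies when $t\ge\frac12$. At $te_m$ with $t\ge0$, all $\psi_j$ with $j<m$ are nonpositive. By Lemma 3, $\nabla h(te_m)$ lies on the segment joining $0$ and $K\nabla\psi_m\ge0$.

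(ii) The vector $p^1=e_0$ has type $0$. Fix $1\le n\le N$, and write $k=k_n$, $\alpha=\alpha_n$, $p=p^{n+1}$ and $\lambda=1+\beta_{n+1}\in[1,K/2]$. The definition of $k_n$ gives $0\le s^n_k<a$ and $s^n_{k+1}=0$. Hence $p$ is supported in $\{k,k+1\}$, and

$$p_{k+1}=\lambda\alpha,\qquad\lambda(1-\alpha-a)\le p_k\le\lambda(1-\alpha).$$

In particular, $1-a\le\|p\|_1\le K/2$. At $p$ we have

$$p_k-2p_{k+1}\le\psi_k\le p_k-p_{k+1},\qquad\psi_{k+1}=p_{k+1}+(1-r_k)p_k,\qquad\psi_{k+2}\le(1-a)p_{k+1},$$

and the other $\psi_j$ are nonpositive.

*Case 1: $\alpha=0$.* By (i), $p$ has type $k$.

*Case 2: $0<\alpha<a$.* Here $r_k=\frac12$. Thus $\psi_k\ge\lambda(1-4a)\ge\frac23$, whereas $\psi_{k+1},\psi_{k+2}\le\lambda(\frac12+a)$. The difference is at least $\frac12-5a\ge a$. Moreover, $p_{k+1}\le Ka/2\le1-c$. By (9), $p$ has type $k$.

*Case 3: $\alpha\ge a$.* Here $r_k=a$, and

$$\psi_{k+1}-\psi_k\ge2p_{k+1}-ap_k\ge a,\qquad\psi_{k+1}-\psi_{k+2}\ge a\|p\|_1\ge\frac a2,\qquad\psi_{k+1}\ge(1-a)^2\ge\frac34.$$

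Since $p_{k+2}=0$, it follows from (9) that $p$ has type $k+1$.

In each case the type is $k_{n+1}-1$. □

Now run Algorithm 1 on the model problem. Suppose that every accepted step so far is at least $1$ and leaves $u=0$. By Lemmas 5 and 6 and induction, for $n\le N$,

$$\text{the $s$-components of }y_n,\ z_n,\ w_n,\ x_{n+1}\text{ are }p^n,\ e_{k_n},\ e_{k_n+1},\ s^{n+1}. \tag{12}$$

For any steps with $\rho_n\le\gamma_n$, the increments $v_n=\xi(x_{n+1})-\xi(x_n)$ satisfy $v_0=0$ and $0\le v_n\le\beta_nv_{n-1}+2\Lambda\gamma_n$. Since $\xi(y_n)\le\xi(x_n)+\beta_nv_{n-1}$, we obtain

$$\xi(y_n)\le2\Lambda\sum_{i<n}\gamma_ib_{i,n}. \tag{13}$$

Finally, we describe a rescaling. Given $\ell,\bar\gamma>0$, put $G=\ell/\bar\gamma$ and

$$\tilde f(x)=G\ell f(x/\ell),\qquad\tilde g(x)=G\ell g(x/\ell), \tag{14}$$

and multiply the starting point by $\ell$. Then $\tilde J(\ell y,\bar\gamma\tau)=\ell J(y,\tau)$. The step $\bar\gamma\tau$ passes the test (2) for the rescaled problem exactly when $\tau$ passes it for the model. By (3) and (11), $\nabla\tilde f$ has modulus $\omega$ whenever $GC_0\le\omega(\ell)$.

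### 3.3 Lower bounds

**Theorem 7** *There is $c_*>0$, depending only on $\theta,\delta,B$, with the following property. Let a modulus $\omega$, numbers $\sigma,R>0$ and $A\ge1$, a horizon $N$, and a sequence $\{\alpha_n\}\subset[0,1]$ be given. Then there is a problem in $\mathcal P(\omega)$ of dimension at most $2N+3$, with $g$ polyhedral and*

$$\operatorname{dist}(x_1,S_*)\le R,\qquad\zeta_1\Delta(x_1)\le R^2/A,$$

*such that, for both rules and every $\{\beta_n\}\subset[0,B]$ with $T_N\le A$,*

$$\Delta(x)\ge c_*E(R,A)\quad\text{for all }x\in\{x_n,y_n,z_n,w_n,x_{n+1}:1\le n\le N\}.$$

*Moreover, one problem of dimension at most $6$ has these properties for all sequences $\{\alpha_n\}\subset\{0\}\cup[\frac1{12},1]$ simultaneously.*

*Proof* Take the model problem with $k_*=0$ and $X=4\Lambda A$, and put $\ell=R/(5\Lambda A)$.

Suppose first that $C_0\ell/\omega(\ell)\le\sigma$. Let $\bar\gamma$ be the smallest number $\sigma\theta^i$, $i\ge0$, that is at least $C_0\ell/\omega(\ell)$. The problem rescaled by (14) belongs to $\mathcal P(\omega)$, and

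$$G\ge\max\{\ell/\sigma,\ \theta\omega(\ell)/C_0\}. \tag{15}$$

We claim that, in the units of the model, all accepted steps of the first $N$ iterations equal $1$. Suppose that this holds before a given linesearch of iteration $n\le N$. By (12) and Lemma 6, its base point has $u=0$ and an $s$-component of type less than $m$. By (13),

$$\xi(y_n)+2\Lambda\le2\Lambda T_n\le X/2. \tag{16}$$

Under either rule, the first trial step is $\theta^{-i}$ for some $i\ge0$. Lemma 5(iv) rejects every trial larger than $1$, and Lemma 5(iii) accepts $1$. This proves the claim.

By (16), all the points in the statement have $\xi\le X/2$ in the units of the model. From (10), (15) and (3), their errors in the rescaled problem are at least

$$\frac{G\ell\Lambda X}2=\frac25\Lambda GR\ge\frac{2\theta}{25C_0}E(R,A).$$

The initial distance is at most $\ell(X+1)\le R$. Since $\zeta_1\le4\bar\gamma$, we also have

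$$\zeta_1\Delta(x_1)\le4\ell^2(\Lambda X+2K)\le20\ell^2\Lambda^2A\le R^2/A.$$

Suppose next that $C_0\ell/\omega(\ell)>\sigma$. Delete $s$ and $u$, so that $f=0$ and $g(\xi)=\Lambda(X-\xi)$ on $(-\infty,X]$, and rescale with $\bar\gamma=\sigma$. Every first trial is accepted and (15) still holds. The same estimates follow. Thus we may take $c_*=2\theta/(25C_0)$.

For the last assertion, take $s\in\mathbb R^4$, read all indices modulo $4$, and set $r_k=a$ and $c_k=c$ for all $k$. This model does not depend on $\{\alpha_n\}$. The proofs of Lemma 5(i), (iii), (iv) and of the first part of Lemma 6(i) apply to every $k$. In the proof of Lemma 6(ii), Case 2 does not occur. The vector $s^n$ is supported in $\{k-2,k-1\}$, which is disjoint from $\{k,k+1\}$ modulo $4$. The pieces $\psi_{k-1},\psi_k,\psi_{k+1},\psi_{k+2}$ are distinct and satisfy the same estimates at $p$ as before. Hence (12) and the preceding argument remain valid. □

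**Corollary 8** *Let $\omega$ be a modulus, $R>0$ and $N\ge1$.*

(i) *Use the memory rule. Assume C1, $\beta_n\le B$, and that $\{\alpha_n\}\subset[0,1]$ is nonincreasing. Then the supremum over all problems in $\mathcal P(\omega)$ with $D\le R$ satisfies*

$$\frac{c_*}4E(R,A_N)\le\sup\varepsilon_N\le\frac4{\delta\theta}E(R,A_N).$$

(ii) *Use the reset rule and assume B1. Then the supremum of $\varepsilon_N$ over all problems in $\mathcal P(\omega)$ with $\operatorname{dist}(x_1,S_*)\le R$ lies between two positive multiples of $E(R,N)$. The factors depend only on $\theta$, $\delta$ and $b=\sum_n\beta_n$.*

*Proof* By (3), for $\lambda\ge1$ we have $E(\lambda R,A)\le\lambda^2E(R,A)$ and $E(R,\lambda A)\ge E(R,A)/\lambda$. The upper bounds follow from Theorem 4, since $E$ is increasing in $R$ and $M\le e^{2b}R$ in case (ii).

For the lower bound in (i), apply Theorem 7 with radius $R/2$ and $A=A_N$. Since $t_1^2\le A_N$, the resulting problem has $D^2\le R^2/2$.

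In (ii), a product of $j$ inertial parameters with distinct indices is at most $b^j/j!$. Hence $t_n\le e^b$ and $T_N\le e^bN$. Apply Theorem 7 with $B=b$ and $A=e^bN$. □

*Remark 9* Theorem 7 remains true if (2) is replaced by the test of Beck and Teboulle [5],

$$f(z)-f(y)-\langle\nabla f(y),z-y\rangle\le\frac{\|z-y\|^2}{2\gamma},\qquad z=J(y,\gamma).$$

Indeed, this test is invariant under (14), and it is implied by (2) because $f$ is convex and $\delta<\frac12$. In the situation of Lemma 5(iv), its left side is at least $\varphi(u')\ge W\eta\tau/2=Q^2\tau$, while its right side is at most $Q^2\tau/2$.

The problem in Theorem 7 depends on the horizon. The next theorem shows that the order cannot be improved even with constants that depend on the problem.

**Theorem 10** *Let $\omega$ be non-Lipschitz and $\{\alpha_n\}\subset[0,1]$. Let $\{\beta_n\}\subset[0,B]$ be such that all $t_n$ are finite, and let $\{\chi_N\}$ be a positive sequence tending to zero. Then there is a problem in $\mathcal P(\omega)$ on $\ell^2$ such that, under either rule,*

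$$\varepsilon_N\ge\chi_N\,\omega(1/A_N)\quad\text{for infinitely many }N.$$

*Proof* We form an orthogonal sum of rescaled model problems, called blocks.

*Choice of the blocks.* Put $n_1=1$, $\bar\gamma_0=\sigma$ and $G_0=1$. Given $n_j$, take a large integer $N_j>n_j$, and set

$$X_j=8\Lambda A_{N_j},\qquad\ell_j=2^{-j}/X_j.$$

Let $\bar\gamma_j$ be the smallest $\sigma\theta^i$, $i\ge0$, that is at least $2^jC_0\ell_j/\omega(\ell_j)$, and let $G_j=\ell_j/\bar\gamma_j$. Since $\omega$ is non-Lipschitz and $A_N\ge N$, these numbers are defined for large $N_j$, and

$$\theta2^{-j}\omega(\ell_j)\le C_0G_j\le2^{-j}\omega(\ell_j). \tag{17}$$

As $N_j\to\infty$, the numbers $\bar\gamma_j$, $G_j$ and $1/(\bar\gamma_jA_{N_j})=8\Lambda2^jG_j$ tend to zero. We can therefore fix $N_j$ so that

$$\bar\gamma_j\le\bar\gamma_{j-1},\qquad G_j\le\frac{G_{j-1}}2,\qquad\frac\sigma{\bar\gamma_j}(A_{n_j}+K)\le A_{N_j},\qquad\chi_{N_j}\le\frac{\theta8^{-j}}{16C_0}. \tag{18}$$

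Block $j$ is the model problem with horizon $N_j$, length $X_j$ and $k_*=k_{n_j}$, rescaled with $\ell_j$ and $\bar\gamma_j$. Denote its functions by $f_j,g_j$, and put $n_{j+1}=N_j+3+\lceil8A_{N_j}\rceil$.

On the orthogonal sum of the blocks, which is isometric to $\ell^2$, let $f=\sum_jf_j$ and $g=\sum_jg_j$. The starting point and the minimizer of block $j$ have norm at most $2^{-j}$, so they define a starting point and a minimizer of the sum. Each $f_j$ and its gradient vanish at $0$, and $\nabla f_j$ has modulus $2^{-j}\omega$. Thus $f$ is finite, convex and Fréchet differentiable, and $\nabla f$ has modulus $\omega$.

The function $g$ is convex and lower semicontinuous. On its domain, $g_j$ is Lipschitz with a constant that is a fixed multiple of $G_j$. Hence $\operatorname{dom}g$ consists of all points whose components lie in the sets $\operatorname{dom}g_j$, and it is closed. So the problem belongs to $\mathcal P(\omega)$, and both $J$ and $P_{\operatorname{dom}g}$ act blockwise.

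A trial step that satisfies (2) in each block also satisfies it in the sum. Moreover, once a block of $x_n$ equals the minimizer of that block, it remains there. Indeed, the projection returns the extrapolated point to $(X,0,0)$, which is fixed by $J$.

*The steps.* We prove the following by induction over the linesearches, for $n_j\le n<n_{j+1}$:

(a) the blocks $i<j$ are at their minimizers, and $u=0$ in all blocks;

(b) $\gamma_n,\rho_n\ge\bar\gamma_j$, with equality if $n_j<n\le N_j$.

We first check the condition on $\xi$ in Lemma 5(iii). Consider block $i$ at an iteration $n\le N_i+2$, and assume (b) for the earlier steps. In the units of this block, the steps of iterations $n_i+1,\dots,N_i$ equal $1$, and all other steps are at most $\sigma/\bar\gamma_i$. Let $\tau=1$ if $n_i<n\le N_i$, and let $\tau\le\sigma/\bar\gamma_i$ otherwise. We use (13), the bounds $b_{k,n}\le t_{k+1}$ and $b_{N_i+1,N_i+2}+1\le K$, and (18). They give

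$$\xi(y_n)+2\Lambda\tau\le2\Lambda\Big(A_{N_i}+\frac\sigma{\bar\gamma_i}(A_{n_i}+K)\Big)\le\frac{X_i}2. \tag{19}$$

Now consider a linesearch of an iteration $n$ with $n_j\le n<n_{j+1}$. It starts from a value $\sigma\theta^l\ge\bar\gamma_j$. The blocks $i<j$ do not move. In a block $i>j$, the current type is at most $k_n<k_{n_i}$ by (12), so the corresponding $c_k$ is zero. By Lemma 5 and (19), such a block passes the test and keeps $u=0$ for every trial step in $[\bar\gamma_j,\sigma]$.

Suppose that $n\le N_j+2$. The $s$-component of the base point in block $j$ then has a type or is terminal. For $n\le N_j$ this follows from (12) and Lemma 6. At iteration $N_j+1$, the $s$-component of $y_n$ has type $m-1$ or $m$, where $m=k_{N_j}+1$. That of $z_n$ is then $e_m$ or $0$, and that of $w_n$ is $0$. At iteration $N_j+2$, the $s$-component of $y_n$ is $te_m$ with $0\le t\le K/2$, so those of $z_n$ and $w_n$ are $0$.

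By Lemma 5 and (19), block $j$ passes the test at $\bar\gamma_j$, so the search returns at least $\bar\gamma_j$. If the current type in block $j$ is $k<m$ with $c_k=c$, then every larger trial $\gamma$ satisfies

$$\|\nabla f(J(y,\gamma))-\nabla f(y)\|\ge WG_j>\delta Q\sum_{i\ge j}G_i\ge\frac\delta\gamma\|J(y,\gamma)-y\|.$$

In this case the search returns exactly $\bar\gamma_j$, and $u$ remains zero. This case occurs at both searches whenever $n_j<n\le N_j$. In the other cases, $u$ remains zero by Lemma 5(i) and (ii).

From iteration $N_j+3$ on, block $j$ has $s=0$ and $u=0$. Its gradient no longer changes, so it passes every test. Each iteration increases its coordinate $\xi$ by at least $\Lambda$ or brings it to $X_j$. Block $j$ of $x_{n_{j+1}}$ is therefore at its minimizer. This completes the induction.

*The error.* By (19), block $j$ of each of $x_1,\dots,x_{N_j+1}$ has $\xi\le X_j/2$. From (10), (17), (3) and (18),

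$$\varepsilon_{N_j}\ge\frac{\Lambda2^{-j}G_j}2\ge\frac{\theta8^{-j}}{16C_0}\,\omega(1/A_{N_j})\ge\chi_{N_j}\,\omega(1/A_{N_j}).\qquad\square$$

The last result of this section explains why Theorem 4(i) concerns the best iterate.

**Proposition 11** *Use the memory rule. Let $\omega$ be non-Lipschitz, let all $t_n$ be finite, and suppose that $\beta_i>0$ for some $2\le i\le N$. Then, for every $R>0$, the error $\Delta(x_{N+1})$ is unbounded over the one-dimensional problems in $\mathcal P(\omega)$ with $D\le R$.*

*Proof* Take $M>G>0$ and $0<\ell\le G$ with $\omega(\ell)<G$. Define

$$f'(x)=-\omega(\ell)\min\{1,(1-x/\ell)_+\},\qquad f(\ell)=0,$$

$$g(x)=(G-\omega(\ell))(-x)_++M(x-\ell)_+.$$

By (3), this problem belongs to $\mathcal P(\omega)$. Its minimizer is $\ell$.

At any $y\le-\sigma G$, the step $\sigma$ is accepted and $J(y,\sigma)=y+\sigma G$. While this formula applies, $x_n\le y_n\le z_n\le x_{n+1}$. Hence there is $q\ge1$, depending only on $i$, $\{\alpha_n\}$ and $\{\beta_n\}$, such that $x_1=-\sigma Gq$ leads to $z_{i-1}=0$. Since

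$$D^2\le(\sigma q+1)^2G^2+4\sigma t_1^2(\sigma q+1)G^2,$$

we can fix $G$, independently of $M$ and $\ell$, so that $D\le R$.

We have $J(0,\gamma)=\min\{\gamma\omega(\ell),\ell\}$, so (2) forces $\rho_{i-1}\le\delta\ell/\omega(\ell)$. Under the memory rule, this step and every later forward–backward step move by at most $(G+M)\delta\ell/\omega(\ell)$.

Fix $M$ and let $\ell\downarrow0$. The point $x_{i-1}\le-\sigma G$ does not change, $x_i\to0$, and $x_{n+1}-\hat x_n\to0$ for $i\le n\le N$. Since all $\beta_n\ge0$, the limit of $x_{N+1}$ is at least $\beta_i\sigma G$. Thus $\liminf_{\ell\downarrow0}\Delta(x_{N+1})\ge M\beta_i\sigma G$, where $M$ is arbitrarily large. □

## 4 Applications to Hölder gradients and particular inertial parameters

Let $\omega(r)=Lr^\nu$ with $L>0$ and $0<\nu\le1$. For fixed $L,R,\sigma$, the quantity $E(R,A)$ has order $A^{-\nu}$ as $A\to\infty$.

For $0<q\le1$, consider

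$$t_n=\Big(\frac{n+1}2\Big)^q,\qquad\beta_n=\frac{t_n-1}{t_{n+1}}\in[0,1). \tag{20}$$

These $t_n$ agree with the series of Sect. 1, because the remainder $t_{k+1}\prod_{i=n}^k\beta_i=t_n\prod_{i=n}^k(1-1/t_i)$ tends to zero as $k\to\infty$. Condition C1 holds since $0\le t_{n+1}-t_n\le\frac12$. Corollary 8 gives the orders in Table 1. For the memory rule, $\{\alpha_n\}$ is assumed to be nonincreasing.

**Table 1** Worst-case order of $\varepsilon_N$ for $\nu$-Hölder gradients

| Rule | Inertial parameters | Order of $A_N$ | Order of $\varepsilon_N$ |
|---|---|---|---|
| Reset | Any summable sequence | $N$ | $N^{-\nu}$ |
| Memory | Summable and satisfying C1 | $N$ | $N^{-\nu}$ |
| Memory | Constant $\beta\in[0,1)$ | $N$ | $N^{-\nu}$ |
| Memory | (20) | $N^{1+q}$ | $N^{-(1+q)\nu}$ |
| Memory | $\beta_n=(n-1)/(n+2)$ | $N^2$ | $N^{-2\nu}$ |

The last row cannot be improved by any choice of inertial parameters in $[0,1]$.

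**Corollary 12** *Given $N\ge1$, $R>0$ and $\{\alpha_n\}\subset[0,1]$, there is a problem with modulus $Lr^\nu$ and $\operatorname{dist}(x_1,S_*)\le R$ on which*

$$\varepsilon_N\ge c_*LR^{1+\nu}N^{-2\nu}$$

*for both rules and all $\beta_1,\dots,\beta_N\in[0,1]$. The constant $c_*$ depends only on $\theta$ and $\delta$.*

*Proof* Apply Theorem 7 with $B=1$ and $A=N^2$. □

For every $\nu<1$, this is slower than the order $N^{-(1+3\nu)/2}$ of the fast method in [9]. For $\nu<\frac13$, it is slower even than the order $N^{-(1+\nu)/2}$ of the nonaccelerated method in [9].

Theorem 7 also covers inertial parameters computed from the iterates. For example, the experiments of [3] use

$$\beta_n=\frac{10^{10}}{\|x_n-x_{n-1}\|^3+n^3+10^{10}}.$$

This sequence is dominated by a fixed summable sequence, so $T_N=\mathcal O(N)$ uniformly over all problems. Its worst-case error is therefore at least of order $N^{-\nu}$.

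Finally, the reset rule with $\alpha_n=\beta_n=0$ is Method 1 of Bello Cruz and Nghia. They proved the rate $\mathcal O(1/N)$ in Hilbert spaces when the step sizes are bounded away from zero [2, Theorem 4.3], and they discussed whether their complexity results persist without this assumption. For every $\nu<1$, Theorem 10 gives a fixed problem on $\ell^2$ with $\nu$-Hölder gradient such that

$$\Delta(x_{N+1})\ge\frac{L(N+1)^{-\nu}}{\log(N+1)}\quad\text{for infinitely many }N.$$

So the assumption cannot be removed in infinite dimension.

## 5 Conclusions

We have found the worst-case order of the best error of Algorithm 1 for every modulus of continuity, without a lower bound on the step sizes. It is $\omega(1/A_N)$ for the memory rule under C1, with bounded inertia and nonincreasing relaxation. It is $\omega(1/N)$ for the reset rule with summable inertia. Summable inertia therefore does not improve the order in either setting. For $\nu$-Hölder gradients with $\nu<1$ and prescribed relaxation parameters, no inertial parameters in $[0,1]$ give the optimal first-order rate.

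Three cases are not settled here. For the reset rule with nonsummable inertia we have only a lower bound. Unbounded inertial parameters are not covered by the construction. Lastly, the fixed problem of Theorem 10 is infinite-dimensional, and we do not know whether that theorem holds in a fixed finite dimension.
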